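# Lower bounds for Jackson-type inequalities of spherical neural networks without a pre-handling layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zeng, Xu and Xu gave a Jackson-type inequality with doubling weights for spherical neural networks (SNNs) that use a pre-handling layer and $O(m^d)$ neurons at scale $1/m$. We show that this layer cannot be removed on $\mathbf S^d$, $d\ge2$, for any $1\le p<\infty$. Consider a generalized Jacobi weight whose second largest exponent is $a_2$. For ordinary three-layer SNNs with the Heaviside activation function, the number of neurons needed for the inequality has growth exponent exactly $\max\{d,(a_2+1)/p\}$ in $m$, provided that $p\ge3$ if $d=2$ and $p\ge2$ if $d\ge3$. For smaller $p$ we obtain upper and lower bounds that both tend to infinity with $a_2$. The lower bounds allow arbitrary network parameters, and on $\mathbf S^2$ they rest on a theorem about cutting circles. A weaker lower bound holds for all piecewise polynomial activation functions.

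*Keywords:* Spherical neural networks; Doubling weight; Jackson-type inequality; Lower bound; Arrangements of circles

## 1. Introduction

When a function on the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$ is reconstructed from data, some regions often matter far more than others. The error is then measured with a weight, and a good model must be able to confine its errors to the places where the weight is small.

For spherical polynomials, Dai (2006) proved a Jackson-type inequality for every doubling weight $W$. Lin, Zeng, Xu, and Xu (2015, Theorem 3.1) gave a counterpart for spherical neural networks (SNNs) with any bounded sigmoidal activation function:

$$\|f-N_n\|_{p,W_m}\le C\,\omega(f,n^{-1/d})_{p,W_m},\qquad n\asymp m^d. \tag{1.1}$$

Here $W_m$ is the average of $W$ at scale $1/m$. Their network $N_n$ has four layers. Before reaching the $n$ neurons, the input passes through a pre-handling layer, which computes a discontinuous "general distance". The classical three-layer SNNs have no such layer. They form the class

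$$\mathcal N_{\sigma,n}:=\Big\{c_0+\sum_{1\le i\le n}c_i\,\sigma(w_i\cdot x+b_i):\ w_i\in\mathbf R^{d+1},\ b_i,c_i\in\mathbf R\Big\}.$$

We ask whether (1.1) can be improved by removing the pre-handling layer and, if not, how many neurons it takes to replace that layer.

Without a weight, three-layer networks attain Jackson rates on Euclidean domains (Yang & Zhou, 2025). Chui, Li, and Mhaskar (1994) showed that three-layer Heaviside networks cannot localize in $\mathbf R^d$. That obstruction is absent on the sphere, where a single neuron is the indicator of an arbitrarily small cap. Other lower bounds concern whole smoothness classes (Maiorov & Meir, 2000), bounded coefficients (Siegel & Xu, 2024), fixed inner parameters (Mao & Xu, 2025), or growing dimension (Eldan & Shamir, 2016). Counting pieces along a line gives a lower bound of order $1/n$ for Heaviside networks (Kong, Chen, Langer, & Schmidt-Hieber, 2025), but only where the target function varies. To our knowledge, none of the existing results answers the question.

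We study it for $d\ge2$ and the generalized Jacobi weights $\prod_k|x\cdot v_k|^{a_k}$, $a_1\ge a_2\ge\dots\ge0$, which are the standard examples of doubling weights. Put

$$p_d:=3\quad\text{if } d=2,\qquad p_d:=2\quad\text{if } d\ge3.$$

There are three results. First, we give a compact set on which the XOR function is locally constant, but on which $n$ Heaviside neurons cannot approximate it in $L^p$, $p\ge p_d$, faster than $1/n$ up to logarithms. Weaker polynomial lower bounds hold for all $p\ge1$ and for piecewise polynomial activation functions. Second, we construct three-layer sigmoidal SNNs that satisfy the Jackson-type inequality with a number of neurons whose exponent does not depend on $a_1$. Third, we deduce that for the Heaviside function and $p\ge p_d$ the best exponent is $\max\{d,(a_2+1)/p\}$. In particular, no fixed power of $m$ suffices for all doubling weights.

Section 2 collects the notation and the lemmas, Section 3 states the theorems, and Section 4 contains the proofs.

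## 2. Preliminaries

Throughout, $d\ge2$, $1\le p<\infty$ and $1/p+1/p'=1$. Positive constants $c,C$ may depend on $d$, $p$, the weight, the activation function and other fixed parameters. They never depend on $f$, $m$, $n$ or the network.

### 2.1. Generalized Jacobi weights

Let $D(x,t)$ be the closed cap with center $x$ and geodesic radius $t$, and let $B(x,t)$ be the Euclidean ball in $\mathbf R^{d+1}$. Let $O_t$ be the set of rotations that move no point of $\mathbf S^d$ by more than $t$. As in the proofs of Lin et al. (2015), we use

$$\|f\|_{p,w}^p:=\int_{\mathbf S^d}|f|^pw,\qquad \omega(f,t)_{p,w}:=\sup_{\rho\in O_t}\|f-f\circ\rho\|_{p,w},\qquad W_m(x):=m^d\int_{D(x,1/m)}W.$$

Unless stated otherwise,

$$W(x)=\prod_{k=1}^{\nu}|x\cdot v_k|^{a_k},\qquad \nu\ge2,\quad a_1\ge a_2\ge\dots\ge a_\nu\ge0, \tag{2.1}$$

where the $v_k$ are pairwise non-parallel unit vectors. Put $V_r(x):=\prod_k(|x\cdot v_k|+r)^{a_k}$. The zones $|y\cdot v_k|\le\varepsilon r$ occupy a fraction $O(\varepsilon)$ of any cap of radius $r\le1$. From this and the definition of $V_r$ we get

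$$W_m\asymp V_{1/m},\qquad V_r(x)\asymp V_r(y)\quad\text{if } |x-y|\le Cr. \tag{2.2}$$

**Lemma 2.1.** *For $f\in L^p(\mathbf S^d)$, $m\ge1$ and any bounded weight $w$, there is a smooth $F$ with*
$$\|f-F\|_{p,w}+m^{-1}\|\nabla F\|_{p,w}\le C_d\,\omega(f,1/m)_{p,w}.$$

We extend a smooth $F$ to $\mathbf R^{d+1}\setminus\{0\}$ by $F(x)=F(x/|x|)$, and write $F_{\xi,r}$ for its mean over $B(\xi,r)$. A point $\xi\in\mathbf S^d$ is *$r$-regular* if $|\xi\cdot v_k|\ge2r$ for all $k$.

**Lemma 2.2.** *Given $\beta>1$ and $A\ge1$, there are $r_0,C>0$ with the following property. Let $0<h\le r\le r_0$ and $r'\in\{r,2r\}$. Let $\xi,\eta\in D(x,Ar)$ be $r$-regular and $r'$-regular, respectively. Suppose that $(a_k+1)/p<\beta$ whenever $(\xi\cdot v_k)(\eta\cdot v_k)<0$. Then every smooth $F$ satisfies*
$$|F_{\xi,r}-F_{\eta,r'}|^p\le\frac{C\,(r/h)^{\beta p}}{r^dV_r(x)}\int_{D(x,Cr)}|h\nabla F|^pV_h. \tag{2.3}$$

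### 2.2. Arrangements of subspheres

For a unit vector $\theta=(y,b)\in\mathbf R^{d+1}\times\mathbf R$, write $\theta(x):=y\cdot x+b$. An *arrangement* is a list of unit vectors $\theta_i=(y_i,b_i)$, $1\le i\le n$, with $|b_i|<|y_i|$ and

$$\ell_{ij}:=\min\{|\theta_i-\theta_j|,|\theta_i+\theta_j|\}>0\qquad(i\ne j).$$

It defines caps $D_i:=\{x\in\mathbf S^d:\theta_i(x)>0\}$ with distinct boundaries $S_i$.

Let $\Gamma$ be a uniformly distributed oriented great circle. Crofton's formula and rotation invariance give

$$\mathbf E\,\#(\Gamma\cap E)=c_d\,\mathcal H^{d-1}(E)\quad(E\subset S_i),\qquad \mathbf E\int_\Gamma g=c_d'\int_{\mathbf S^d}g. \tag{2.4}$$

Almost surely, $\Gamma$ meets each $S_i$ transversally in at most two points and avoids every $S_i\cap S_j$ with $i\ne j$. A *gap* is an open arc of $\Gamma$ between consecutive crossing points. Let $\mu_{ij}(\delta)$ be the expected number of gaps of length at most $\delta$ that start on $S_i$ and end on $S_j$.

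The next lemma is the case of circles, after stereographic projection, of Janzer, Janzer, Methuku, and Tardos (2024, Corollary 1.11). Their result removes a logarithm from a theorem of Marcus and Tardos (2006).

**Lemma 2.3.** *Any $k$ distinct circles on $\mathbf S^2$, no two of them tangent, can be divided by $O(k^{3/2})$ cuts into pieces, any two of which meet at most once.*

We use it to show that short gaps between dissimilar subspheres are rare.

**Lemma 2.4.** *For every arrangement with $n\ge3$ and every $0<\delta\le1/n$,*
$$\sum_{i\ne j}\ell_{ij}\,\mu_{ij}(\delta)\le\begin{cases}Cn^2\delta,&d\ge3,\\ Cn^{3/2}\delta^{1/2}\log n,&d=2.\end{cases}$$

The two cases differ because of nearly tangent circles. Tangencies also produce the exponents $2$ and $3$ in the maximal theorems of Kolasa and Wolff (1999) and Wolff (1997), which suggested the form of this lemma.

### 2.3. Local approximation by caps

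**Lemma 2.5.** *Let $0<\alpha<1$. Let $\psi$ be smooth and supported in $D(\xi,r)$, $r\le1$, with $|\nabla^k\psi|\le C_kr^{-k}$ for all $k\ge0$. For every $M\ge1$, some linear combination of at most $CM$ indicators of caps contained in $D(\xi,2r)$ approximates $\psi$ uniformly within $CM^{-\alpha}$. Here $C$ depends only on $d$, $\alpha$ and the $C_k$.*

## 3. Weighted Jackson-type inequalities for three-layer SNNs

### 3.1. A lower bound for a locally constant function

Let $\phi:=\mathbf 1_{[0,\infty)}$ be the Heaviside function, and put

$$f_*(x):=\operatorname{sgn}(x\cdot v_1)\operatorname{sgn}(x\cdot v_2).$$

This is the XOR function familiar from Minsky and Papert (1969). We measure the error only at a positive distance from its jumps.

**Theorem 3.1.** *There is a compact set $K\subset\mathbf S^d$, disjoint from all the hyperplanes $v_k^\perp$, such that the following hold for $n\ge3$.*

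*(i) Every $N\in\mathcal N_{\phi,n}$ satisfies*
$$\|f_*-N\|_{L^p(K)}\ge c\,n^{-\max\{1,\,p_d/p\}}(\log n)^{-2}.$$
*The logarithm can be omitted if $d\ge3$ and $p>2$.*

*(ii) Let $\sigma$ consist of finitely many polynomial pieces of degree at most $q$. Then every $N\in\mathcal N_{\sigma,n}$ satisfies*
$$\|f_*-N\|_{L^1(K)}\ge c\,n^{-B},\qquad B:=(d+5)(2q+1)+1.$$

Part (ii) covers the ReLU and the ramp function. The value of $B$ is not optimized.

### 3.2. The number of neurons in the Jackson-type estimate

We call $\gamma>0$ *admissible* for $(\sigma,W,p)$ if there is a constant $C$ such that

$$\inf_{N\in\mathcal N_{\sigma,Cm^\gamma}}\|f-N\|_{p,W_m}\le C\,\omega(f,1/m)_{p,W_m}\qquad\text{for all } m\in\mathbf N,\ f\in L^p(\mathbf S^d). \tag{3.1}$$

Let $\gamma_\sigma(W,p)$ be the infimum of the admissible exponents. The three-layer form of (1.1) is the statement that $d$ is admissible. Recall that $\sigma$ is sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

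**Theorem 3.2.** *Let $W$ be as in (2.1), and let $\sigma$ be bounded, measurable and sigmoidal. Every $\gamma$ with $\gamma\ge d$ and $\gamma>(a_2+1)/p$ is admissible.*

**Theorem 3.3.** *Let $W$ be as in (2.1). Then*
$$\max\Big\{d,\frac{a_2+1}{\max\{p,p_d\}}\Big\}\le\gamma_\phi(W,p)\le\max\Big\{d,\frac{a_2+1}{p}\Big\}.$$
*In particular,*
$$\gamma_\phi(W,p)=\max\Big\{d,\frac{a_2+1}{p}\Big\}\qquad\text{for } p\ge p_d.$$
*For $\sigma$ as in Theorem 3.1(ii), $\gamma_\sigma(W,p)\ge(a_2+1)/(pB)$.*

For example, take $(d,p)=(2,3)$ or $(3,2)$, and $\sigma=\phi$. For $W=|x_1x_2|^a$, the pre-handling layer can be removed from (1.1) if $a<5$, and it cannot be removed if $a>5$. For $W=|x_1|^a$ it can be removed for every $a\ge0$. The reason is that one neuron produces a jump across one great sphere exactly, whereas the jump of $f_*$ changes sign along that sphere.

The exponent in Theorem 3.1(i) is best possible for $p\ge p_d$. Indeed, Theorem 3.2 with $a_1=a_2=pd-1$, together with (4.9) below, gives the error $O(n^{-1+\varepsilon})$ on $K$ for every $\varepsilon>0$.

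The contrast with four layers can be checked directly, for any doubling weight. Let $\xi_1,\dots,\xi_n$ be a maximal $1/m$-separated set, so that $n\asymp m^d$. Let $u_i$ be the mean over $D(\xi_i,1/m)$ of the function $F$ of Lemma 2.1. The Heaviside network

$$u_1+\sum_{i<n}(u_{i+1}-u_i)\,\phi\Big(-\sum_{j\le i}\mathbf 1_{D(\xi_j,1/m)}(x)\Big)$$

equals $u_i$ when $D(\xi_i,1/m)$ is the first cap containing $x$. On each cap, $W_m$ is constant up to a bounded factor (Dai, 2006, Lemma 2.1). Poincaré's inequality on the caps therefore bounds the error by $C\omega(f,1/m)_{p,W_m}$.

Some restriction on $\sigma$ is necessary in the lower bounds. On $\mathbf S^d$, a polynomial of degree $m$ can be written with degree at most one in $x_{d+1}$. The divided differences of Mhaskar (1996) then approximate it arbitrarily well with $O(m^d)$ logistic neurons, and Dai's theorem makes $d$ admissible for the logistic function.

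We do not determine $\gamma_\phi(W,p)$ when $p<p_d$ and $a_2+1>pd$. Nor do we decide whether the infimum is attained when $a_2+1\ge pd$.

## 4. Proofs

### 4.1. Proof of Lemma 2.1

Take a smooth probability density $\chi$ on $SO(d+1)$, supported in $O_{1/m}$, whose first derivatives have $L^1$ norm $O(m)$. Put $F(x):=\int f(\rho x)\chi(\rho)\,d\rho$. For a skew-symmetric matrix $X$, invariance of Haar measure gives

$$\frac{d}{dt}F(e^{tX}x)\Big|_{t=0}=\int\big(f(\rho x)-f(x)\big)\,\frac{d}{dt}\chi(\rho e^{-tX})\Big|_{t=0}\,d\rho.$$

As $X$ runs through a basis, these derivatives control $|\nabla F|$. Minkowski's inequality gives both estimates. ■

### 4.2. Proof of Lemma 2.2

Put $R:=r/h$, $G:=h|\nabla F|$ and $a:=\beta p-1$. Let $y,y'$ be independent uniform points of $B(\xi,r)$ and $B(\eta,r')$, and let $y_t:=(1-t)y+ty'$. For $0\le t\le1$, the point $y_t$ lies in $B(x,Cr)$ and has density at most $Cr^{-d-1}$. If $r_0$ is small, radial projection gives

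$$\mathbf E\,[G(y_t)^pV_h(y_t)]\le CQ,\qquad Q:=r^{-d}\int_{D(x,Cr)}G^pV_h. \tag{4.1}$$

By regularity, $|y\cdot v_k|\asymp|y'\cdot v_k|\asymp|x\cdot v_k|+r$. Hence $V_h\asymp V_r(x)$ on both balls, and the ordinary Poincaré inequality yields

$$\mathbf E|F(y)-F_{\xi,r}|^p+\mathbf E|F(y')-F_{\eta,r'}|^p\le CR^pQ/V_r(x). \tag{4.2}$$

If $v_k^\perp$ does not separate $\xi$ from $\eta$, then $|y_t\cdot v_k|\asymp|x\cdot v_k|+r$ for all $t$. If it does, then $a_k<a$, $|x\cdot v_k|\le Cr$, and

$$|y_t\cdot v_k|\asymp r|t-t_k|,\qquad t_k:=\frac{|y\cdot v_k|}{|y\cdot v_k|+|y'\cdot v_k|}.$$

For two separating hyperplanes, $(y\cdot v_k,y\cdot v_l)/r$ has bounded density, because $v_k$ and $v_l$ are linearly independent. Conditionally on $y'$, so does $(t_k,t_l)$. Thus, on an event of probability at least $1/2$, the $t_k$ are at mutual distance at least $c$. On this event,

$$V_h(y_t)\ge cV_r(x)\varphi(t)^a,\qquad \varphi(t):=\min_k|t-t_k|+1/R,$$

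where $\varphi:=1$ if no hyperplane separates the points.

Since $a/p-1/p'=\beta-1>0$, we have $\|\varphi^{-a/p}\|_{L^{p'}[0,1]}\le CR^{\beta-1}$. On the same event, Hölder's inequality gives

$$|F(y)-F(y')|^p\le\Big(CR\int_0^1G(y_t)\,dt\Big)^p\le\frac{CR^{\beta p}}{V_r(x)}\int_0^1G(y_t)^pV_h(y_t)\,dt.$$

Average over the event and use (4.1) and (4.2). ■

### 4.3. Proof of Lemma 2.4

Write $\mu_{ij}=\mu_{ij}(\delta)$. There are at most $2n$ gaps, so the pairs with $\ell_{ij}\le4n\delta$ contribute at most $8n^2\delta$. This is acceptable in both cases, since $n\delta\le1$. From now on let $\ell_{ij}>4n\delta$ and $\mu_{ij}>0$.

A gap counted by $\mu_{ij}$ starts in
$$T_{ij}:=\{z\in S_i:|\theta_j(z)|\le\delta\},$$
so $\mu_{ij}\le C\mathcal H^{d-1}(T_{ij})$ by (2.4). Let $y_j-ty_i$ be the component of $y_j$ orthogonal to $y_i$, and let $g$ be its length. Thus $g$ is the slope of $\theta_j$ on the hyperplane containing $S_i$. Evaluating at a point of $T_{ij}$ gives $|b_j-tb_i|\le g+\delta$. Hence

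$$\ell_{ij}/\sqrt2\le|\theta_j-t\theta_i|\le2g+\delta,\qquad\text{and so}\qquad g\ge\ell_{ij}/5.$$

It follows that $T_{ij}$ lies in a slab of width $10\delta/\ell_{ij}$ inside that hyperplane. If $d\ge3$, then $S_i$ has dimension at least two and radius at most one. Therefore $\mathcal H^{d-1}(T_{ij})\le C\delta/\ell_{ij}$, which proves the first case.

Let $d=2$. Divide the pairs into dyadic classes $\lambda<\ell_{ij}\le2\lambda$, with $4n\delta\le\lambda\le2$. Fix a class and put $\tau:=\delta/\lambda$. It suffices to prove

$$\sum\mu_{ij}\le Cn^{3/2}\tau^{1/2}\log n \tag{4.3}$$

for this class, because $\sum_\lambda\lambda(\delta/\lambda)^{1/2}\le C\delta^{1/2}$.

*Step 1: two crossing points for each pair.* By (2.4), the pairs for which $S_i$ has Euclidean radius at most $10\tau$ contribute $O(n\tau)$. For any other pair, $\theta_j(S_i)$ is an interval of length greater than $4\delta$ that meets $[-\delta,\delta]$. So one of the circles $\{\theta_j=\pm2\delta\}$ crosses $S_i$ at two points.

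In the plane of $S_i$, use coordinates $(X,Y)$ with origin at the center of $S_i$ and with the $X$-axis along the gradient of $\theta_j$. The two points are $(X_0,\pm Y_0)$, with $Y_0>0$. Call one of them $\xi_{ij}$, and put $s_{ij}:=\max\{Y_0,\sqrt\tau\}\le1$. On $T_{ij}$ we have

$$|X-X_0|\le15\tau,\qquad|Y^2-Y_0^2|\le30\tau,\qquad\big||Y|-Y_0\big|\le30\tau/s_{ij}.$$

Both coordinates are monotone on each quarter of the circle, so

$$\mu_{ij}\le C\tau/s_{ij}. \tag{4.4}$$

Moreover, since $\delta\le2\tau$, every gap counted by $\mu_{ij}$ lies within $Cs_{ij}$ of $\xi_{ij}$.

By (4.4), the pairs with $s_{ij}\ge\sqrt{n\tau}$ contribute $O(n^{3/2}\tau^{1/2})$. The others fall into $O(\log n)$ families defined by $s\le s_{ij}<2s$, where $\sqrt\tau\le s\le\sqrt{n\tau}$. Fix such a family $\mathcal P$.

*Step 2: a subfamily without conflicts.* Say that two distinct ordered pairs in $\mathcal P$ *conflict* if they share an index and their points $\xi$ are within $10s$ of each other. A gap belonging to a pair that conflicts with $(i,j)$ has an endpoint in $(S_i\cup S_j)\cap B(\xi_{ij},Cs)$. This set has length $O(s)$, and each crossing point ends at most two gaps. Hence

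$$\sum_{(k,l)\text{ conflicting with }(i,j)}\mu_{kl}\le Cs. \tag{4.5}$$

We now sample in the manner of Clarkson and Shor (1989). Select each index with probability $\varrho:=\tau/s^2\in[1/n,1]$, and mark each pair of $\mathcal P$ with probability $\varepsilon\mu_{ij}/(\varrho s)$, all independently. By (4.4), the marking probabilities are $O(\varepsilon)$. A pair is *active* if it is marked and both its indices are selected. It *survives* if it is active and conflicts with no active pair.

Condition on $(i,j)$ being active. The pair $(j,i)$ is then active with probability $O(\varepsilon)$. Every other conflicting pair $(k,l)$ has one new index, so it is active with probability $\varepsilon\mu_{kl}/s$. By (4.5), if $\varepsilon$ is a small constant, $(i,j)$ survives with conditional probability at least $1/2$. The expected number of survivors is therefore at least
$$\frac{\varepsilon\varrho}{2s}\sum_{\mathcal P}\mu_{ij}.$$

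*Step 3: counting the survivors.* Suppose that $k$ indices are selected, and take the at most $3k$ circles $\{\theta_i=0\}$, $\{\theta_i=\pm2\delta\}$ belonging to them. After an arbitrarily small perturbation, they are distinct and no two are tangent, while the crossings of Step 1 persist. Apply Lemma 2.3.

For a survivor $(i,j)$, consider on each of its two circles the shorter closed arc joining the two crossing points. Both arcs lie within $5s$ of $\xi_{ij}$. One of them contains a cut, since otherwise two pieces would meet twice. Two survivors using the same cut would conflict. So there are $O(k^{3/2})$ survivors.

Since $\varrho n\ge1$, we have $\mathbf Ek^{3/2}\le C(\varrho n)^{3/2}$. Comparison with Step 2 gives

$$\sum_{\mathcal P}\mu_{ij}\le Cs\varrho^{1/2}n^{3/2}=Cn^{3/2}\tau^{1/2}.$$

This proves (4.3). ■

### 4.4. Proof of Lemma 2.5

Stereographic projection from $-\xi$, followed by a dilation, reduces the lemma to a Euclidean statement. There $\psi$ is supported in the unit ball of $\mathbf R^d$ and has bounded derivatives, and we may use balls contained in the concentric ball of radius $2$.

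Choose an integer $k>d$ with $k/(k+2d)\ge\alpha$. Take a smooth radial function $\chi$, supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,k$. For $0<t\le1$ we have, uniformly in $x$,

$$\psi(x)=t^{-d}\int\psi(y)\chi\Big(\frac{x-y}{t}\Big)dy+O(t^k)=t^d\sum_{y\in t^2\mathbf Z^d}\psi(y)\chi\Big(\frac{x-y}{t}\Big)+O(t^k).$$

The first equality follows from Taylor's formula. The second follows from Poisson summation, because the Fourier transform in $y$ of $t^{-d}\psi(y)\chi((x-y)/t)$ is $O((t|\zeta|)^{-k})$ at frequency $\zeta$.

The sum has $O(t^{-2d})$ terms, and each $x$ lies within $t$ of $O(t^{-d})$ lattice points. Approximate $\chi$ within $O(t^k)$ by a combination of $O(t^{-k})$ indicators of concentric balls of radius at most one. This uses $O(t^{-k-2d})$ balls in all, with total error $O(t^k)$. Take $t=M^{-1/(k+2d)}$. ■

### 4.5. Proof of Theorem 3.1

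We split the network at random into a bounded number of subnetworks. One of them is annihilated by a four-point functional. For each of the others there is a place where we can cross $v_1^\perp$ without meeting its subspheres. Its contribution can then be read off from the error along arcs in $K$.

*Step 1: the set $K$.* Choose a cap $U$ of radius less than $\pi/4$, centered on $v_1^\perp$, that misses $v_k^\perp$ for all $k\ge2$ and on which $x\cdot v_2>0$. Fix caps $U_0^\pm\subset U\cap\{\pm x\cdot v_1>0\}$. The set of unit vectors

$$\mathcal O:=\{\theta:\ \theta(x)\theta(-x)<0\text{ for all }x\in U_0^+\cup U_0^-\}$$

is open and contains $\pm(v_1,0)$. If $\theta\notin\mathcal O$, the zeros of $\theta(z)\theta(-z)$ are nowhere dense in $v_1^\perp\cap\mathbf S^d$. Here we use $d\ge2$. By compactness, there are $z_1,\dots,z_J\in v_1^\perp$ in the interior of $U$, and $\eta>0$, such that

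$$\max_lg_l(\theta)>2\eta\quad(\theta\notin\mathcal O),\qquad g_l(\theta):=\min\{|\theta(z_l)|,|\theta(-z_l)|\}.$$

Choose caps $U_l^\pm\subset U\cap D(z_l,\eta)\cap\{\pm x\cdot v_1>0\}$. For small $\zeta>0$, the geodesically convex sets $K^\pm:=U\cap\{\pm x\cdot v_1\ge\zeta\}$ contain $U_0^\pm,\dots,U_J^\pm$. Put

$$K:=K^+\cup K^-\cup(-K^+)\cup(-K^-).$$

Then $f_*=1$ on $K^+\cup(-K^+)$ and $f_*=-1$ on $K^-\cup(-K^-)$.

*Step 2: splitting the network.* After merging neurons and adding zero terms, any $N\in\mathcal N_{\phi,n}$ equals $c_0+\sum_{i=1}^nc_i\mathbf 1_{D_i}$ almost everywhere, for some arrangement. We use this representative and put $e:=N-f_*$.

Choose $t\in[\eta,2\eta]$ and $x_l^\pm\in U_l^\pm$, $0\le l\le J$, uniformly and independently. Give the index $i$ the *color* $l$ if $l$ is the least integer with $g_l(\theta_i)>t$, and the color $0$ if there is none. The $g_l$ are even and Lipschitz, so

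$$\mathbf P(i\text{ and }j\text{ have different colors})\le C\ell_{ij}. \tag{4.6}$$

Let $N_l$ be the sum of the terms $c_i\mathbf 1_{D_i}$ of color $l$, and define

$$\Lambda u:=u(x_0^+)+u(-x_0^+)-u(x_0^-)-u(-x_0^-).$$

Then $\Lambda f_*=4$. If $i$ has color $0$, then $\theta_i\in\mathcal O$, so $\mathbf 1_{D_i}(x)+\mathbf 1_{D_i}(-x)=1$ on $U_0^+\cup U_0^-$. Hence $\Lambda(c_0+N_0)=0$.

If $i$ has color $l\ge1$, then $S_i$ misses $D(z_l,\eta)$ and $D(-z_l,\eta)$. Hence $N_l(x_l^+)=N_l(x_l^-)$ and $N_l(-x_l^+)=N_l(-x_l^-)$. It follows that $\Lambda N_l$ is a signed sum of the increments of $N_l$ along four geodesic arcs: $[x_0^+,x_l^+]$, $[x_0^-,x_l^-]$ and their antipodes. Each arc lies in $K$, and $f_*$ is constant on it.

Call a gap contained in one of these $4J$ arcs *mixed* if its two ends have different colors. On an arc belonging to $N_l$, consider a maximal run of consecutive crossings of color $l$. Across this run, $N_l$ and $e$ have the same increment. On each side of the run lies either a mixed gap or an interval containing an endpoint of the arc. Since $4=\Lambda N-\Lambda e$, we obtain

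$$4\le C\sum_{z\text{ endpoint}}|e(z)|+\sum_{I\text{ mixed}}|e_I|, \tag{4.7}$$

where $e_I$ is the constant value of $e$ on $I$.

*Step 3: proof of (i).* The great circle through each arc is independent of $t$. Its law has bounded density with respect to that of $\Gamma$, because two uniform points of the whole sphere determine a uniform great circle. By (2.4) and Markov's inequality, with probability at least $3/4$,

$$\sum_z|e(z)|^p+\sum_{I\text{ mixed}}|e_I|^p|I|\le C\|e\|_{L^p(K)}^p.$$

On this event, (4.7) and Hölder's inequality give

$$4\le C(1+Z)\|e\|_{L^p(K)},\qquad Z:=\big\|(|I|^{-1/p})_{I\text{ mixed}}\big\|_{\ell^{p'}}.$$

Let $Y(\delta)$ be the number of mixed gaps of length at most $\delta$. Put $\kappa:=1/(p_d-1)$. Put $n_*:=n$ if $d\ge3$ and $n_*:=n\log^2n$ if $d=2$. Lemma 2.4, (4.6) and the trivial bound $Y\le Cn$ give

$$\mathbf EY(\delta)\le Cn\min\{1,(n_*\delta)^\kappa\}\qquad(\delta>0). \tag{4.8}$$

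If $p>p_d$, then $\lambda:=1/(p-1)<\kappa$, and

$$\mathbf EZ^{p'}=\lambda\int_0^\infty\delta^{-\lambda-1}\,\mathbf EY(\delta)\,d\delta\le Cn\,n_*^\lambda.$$

So $Z\le Cn^{1/p'}n_*^{1/p}\le Cn_*$ with probability at least $1/2$.

If $p\le p_d$, put $\delta_0:=c\,n_*^{-1}n^{-1/\kappa}$ with $c$ small. By (4.8), $\mathbf EY(\delta_0)\le1/4$. A dyadic summation of (4.8) gives
$$\mathbf E\sum_{I\text{ mixed},\ |I|>\delta_0}|I|^{-\kappa}\le C\delta_0^{-\kappa}\log n.$$
Thus, with probability at least $1/2$, all mixed gaps are longer than $\delta_0$ and $\sum_I(\delta_0/|I|)^\kappa\le C\log n$. Since $p'/p\ge\kappa$, we then have

$$Z\le C\delta_0^{-1/p}(\log n)^{1/p'}\le Cn^{p_d/p}\log^2n.$$

In either case the two events intersect, which proves (i).

*Step 4: proof of (ii).* After multiplying $n$ by a constant, we can write $N=P_0+\sum_{i=1}^nP_i\mathbf 1_{D_i}$ almost everywhere, with polynomials $P_i$ of degree at most $q$. To each $z\in K$ attach the polynomial
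$$e(z):=P_0+\sum_{i:\,z\in D_i}P_i-f_*(z).$$
Step 2 applies to coefficients in any normed space. So (4.7) holds with $|\cdot|$ read as the maximum norm on $\mathbf S^d$.

The signs of the $\theta_i$ and of $f_*$ divide $K$ into $O(n^{d+1})$ cells. On the cell containing $z$, the function $N-f_*$ agrees with the polynomial $e(z)$. Put $\delta_1:=cn^{-4}$, and call a cell *small* if its measure is less than $c'\delta_1n^{-d-1}$. The small cells have total measure $O(c'\delta_1)$.

If $c$ and $c'$ are small enough, (2.4) and (4.8) show that, with positive probability, all of the following hold:

- every mixed gap is longer than $\delta_1$;
- the parts of the arcs inside small cells have total length less than $\delta_1$;
- no endpoint lies in a small cell.

Then each of the $O(n)$ terms in (4.7) comes from a cell $E$ with $|E|\ge cn^{-d-5}$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that
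$$\sup_\Omega|Q|\le(4d|\Omega|/|E'|)^{\deg Q}\sup_{E'}|Q|$$
for a polynomial $Q$, a convex body $\Omega\subset\mathbf R^d$ and a set $E'\subset\Omega$ of positive measure. Let $P$ have degree at most $q$. In stereographic coordinates on a hemisphere containing half of $E$, we have $P=Q(y)/(1+|y|^2)^q$ with $\deg Q\le2q$. Apply the inequality to the part of $E$ in this hemisphere where $|P|\le4|E|^{-1}\int_E|P|$. That part has measure at least $|E|/4$. By equivalence of norms in finite dimensions,

$$\max_{\mathbf S^d}|P|\le C|E|^{-2q-1}\int_E|P|.$$

Now (4.7) gives $4\le Cn^{B}\|N-f_*\|_{L^1(K)}$. ■

### 4.6. Proof of Theorem 3.2

For $w\ne0$, we have $\sigma(t(w\cdot x+b))\to\phi(w\cdot x+b)$ boundedly and almost everywhere as $t\to\infty$. So it suffices to treat $\sigma=\phi$. We expand the function in localized terms and give each term its own number of neurons, a scheme used for scattered shifts by DeVore and Ron (2010).

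Choose $\beta,\beta'$ and $\alpha<1$ with

$$\max\{1,(a_2+1)/p\}<\beta<\alpha\beta'<\beta'<\gamma,\qquad\beta\ne(a_1+1)/p.$$

If $(a_1+1)/p>\beta$, the *sides* are the two open hemispheres $\pm x\cdot v_1>0$. Otherwise the whole sphere is the only side. In both cases, two points on the same side satisfy the condition on the $a_k$ in Lemma 2.2.

*Step 1: nodes.* Let $r_0$ be a small constant and $L:=\lfloor\log_2m\rfloor$. Put $r_j:=2^{-j}r_0$ for $0\le j\le L$, and $h:=r_L$. Write $\|\cdot\|$ for $\|\cdot\|_{p,V_h}$, which is equivalent to $\|\cdot\|_{p,W_m}$. Take $F$ from Lemma 2.1, and put $\mathcal E:=\|h\nabla F\|$. It suffices to approximate $F$ within $C\mathcal E$.

Let $X_j$ be a maximal $r_j$-separated set of $r_j$-regular points. We treat the $X_j$ as disjoint index sets and put $X_{-1}:=\emptyset$. Every cap of radius $Cr_j$ contains an $r_j$-regular point. Hence there is a constant $A$ such that every point in the closure of a side is within $Ar_j$ of a node of $X_j$ on that side. We take $r_0$ so small that $20Ar_0\le1$ and Lemma 2.2 applies with $20A$ in place of $A$.

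On each side choose one node $\xi_0\in X_0$, and let $H:=F_{\xi_0,r_0}$ on that side. Then $H$ agrees almost everywhere with an element of $\mathcal N_{\phi,1}$. For $\xi\in X_j$ put
$$u_\xi:=F_{\xi,r_j}-H(\xi).$$
The sides are connected and $\#X_0\le C$. A bounded number of applications of Lemma 2.2 therefore gives
$$\max_{\xi\in X_0}|u_\xi|\le\Delta_0:=C2^{L\beta}\mathcal E.$$

For $j\ge1$, let $\Delta_j(x)^p$ be the right side of (2.3) with $r=r_j$. Let $T_j:=\{x:|x\cdot v_1|\le10Ar_j\}$. For $i\le j$ we have $V_h\le V_{r_i}$ everywhere, and $V_h\le C2^{(i-j)a_1}V_{r_i}$ on $T_j$. Also $|T_j\cap D(z,Cr_i)|\le C2^{i-j}r_i^d$ for every $z$. By Fubini's theorem, or directly when $i=0$,

$$\|\Delta_i\|\le C2^{(L-i)\beta}\mathcal E,\qquad\|\Delta_i\mathbf 1_{T_j}\|\le C2^{(i-j)(a_1+1)/p}\,2^{(L-i)\beta}\mathcal E.$$

*Step 2: oscillations.* Let $o_j(x)$ be the maximum of $|u_\xi-u_\eta|$ over $\xi\in X_j$ and $\eta\in X_j\cup X_{j-1}$ lying in $D(x,10Ar_j)$. A pair on the same side contributes at most $2\Delta_j(x)$.

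If the two nodes lie on different sides, then $(a_1+1)/p>\beta$ and $x\in T_j$. For either node, and each coarser level $i$, choose a node of $X_i$ on the same side within $Ar_i$ of it. Telescoping with Lemma 2.2 bounds both $|u_\xi|$ and $|u_\eta|$ by $\sum_{i\le j}\Delta_i(x)$. In this case

$$\sum_{i\le j}\|\Delta_i\mathbf 1_{T_j}\|\le C2^{(L-j)\beta}\mathcal E\sum_{i\le j}2^{-(j-i)((a_1+1)/p-\beta)},$$

and the last sum is bounded. Thus in all cases
$$\|o_j\|\le C2^{(L-j)\beta}\mathcal E.$$

*Step 3: the network.* Take smooth nonnegative partitions of unity $\{\psi_\xi\}_{\xi\in X_j}$, with $\psi_\xi$ supported in $D(\xi,2Ar_j)$ and $|\nabla^k\psi_\xi|\le C_kr_j^{-k}$. Put $f_j:=\sum_{\xi\in X_j}u_\xi\psi_\xi$.

If $\xi\in X_L$ lies on the side of $x$ and within $Ah$ of it, then
$$|F(x)-H(x)-f_L(x)|\le|F(x)-F_{\xi,h}|+o_L(x).$$
By (2.2) and Poincaré's inequality on the boundedly overlapping balls $B(\xi,Ch)$, we get $\|F-H-f_L\|\le C\mathcal E$.

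For $j\ge1$,

$$f_j-f_{j-1}=\sum_{\xi\in X_j,\ \eta\in X_{j-1}}(u_\xi-u_\eta)\psi_\xi\psi_\eta.$$

There are $O(2^{jd})$ nonzero products, and each has $\eta\in D(\xi,6Ar_j)$. Replace each product by its approximant from Lemma 2.5 with $M_j:=2^{(L-j)\beta'}$. The approximant is supported in $D(\xi,4Ar_j)$, so the error at level $j$ is at most $CM_j^{-\alpha}o_j$ pointwise. Treat the terms of $f_0$ in the same way, with error at most $CM_0^{-\alpha}\Delta_0$.

The total error is at most
$$C\mathcal E\sum_{j=0}^L2^{(L-j)(\beta-\alpha\beta')}\le C\mathcal E.$$
Since $d\le\gamma$ and $\beta'<\gamma$, the number of neurons is at most
$$1+C\sum_{j=0}^L2^{jd+(L-j)\beta'}\le C2^{L\gamma}\le Cm^\gamma.\qquad■$$

### 4.7. Proof of Theorem 3.3

The upper bound is Theorem 3.2. For the lower bounds, let $\gamma$ be admissible.

If $\rho\in O_{1/m}$ and $f_*(\rho x)\ne f_*(x)$, then $\min\{|x\cdot v_1|,|x\cdot v_2|\}\le1/m$. This set has measure $O(1/m)$, and $W_m\le Cm^{-a_2}$ on it. Hence

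$$\omega(f_*,1/m)_{p,W_m}\le Cm^{-(a_2+1)/p}. \tag{4.9}$$

On the other hand, $W_m\ge c$ on $K$. For $\sigma=\phi$, Theorem 3.1(i) and (3.1) give

$$m^{-\gamma\max\{1,\,p_d/p\}}(\log m)^{-2}\le Cm^{-(a_2+1)/p}$$

for all large $m$. Thus $\gamma\ge(a_2+1)/\max\{p,p_d\}$. In the same way, Theorem 3.1(ii) gives $\gamma\ge(a_2+1)/(pB)$ for piecewise polynomial $\sigma$.

It remains to show that $\gamma\ge d$ for $\sigma=\phi$. This is a standard counting argument (cf. Maiorov & Meir, 2000). Fix a large constant $A$. For large $m$, take $M\asymp(m/A)^d$ disjoint caps $E_i\subset K$ of radius $A/m$. For $\epsilon\in\{\pm1\}^M$, the function $f_\epsilon:=\sum_i\epsilon_i\mathbf 1_{E_i}$ satisfies $\omega(f_\epsilon,1/m)_{p,W_m}^p\le C/A$, with $C$ independent of $A$.

If $A$ is large enough, (3.1) gives networks $N_\epsilon$ with $n\le Cm^\gamma$ neurons whose sign differs from that of $f_\epsilon$ on at most $1/20$ of $\bigcup_iE_i$. By averaging, there are points $z_i\in E_i$ such that, for at least half of all $\epsilon$, the sign of $N_\epsilon(z_i)$ differs from $\epsilon_i$ for at most $M/10$ indices. A Hamming ball of radius $M/10$ has at most $2^{M/2}$ elements. So $\mathcal N_{\phi,n}$ produces at least $2^{M/2-1}$ sign patterns on these points.

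Each neuron has $O(M^{d+2})$ patterns on $M$ points. Once these are fixed, the outer coefficients give at most $(CM)^{n+1}$ sign patterns. Hence $n\log M\ge cM$, and letting $m\to\infty$ gives $\gamma\ge d$. ■
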